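# Optimal Regret for Non-clairvoyant Scheduling with Multiple Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler must process $n$ jobs of unknown sizes on one machine. It is given $\ell$ predicted orders, none of which needs to be accurate, and its total completion time is compared with that of the best of them. For job sizes at most $1$, the best known regret is of order $n^{5/3}$. We show that the minimax regret is $\Theta\big(n^{3/2}\sqrt{\min(\log \ell,n)}\big)$. We then remove all assumptions on the sizes. Without knowing their scale, a preemptive algorithm achieves regret $O\big(\min(\sqrt{XC^*\log \ell},\,C^*)\big)$, where $X$ is the total size of the jobs and $C^*$ is the cost of the best predicted order. This bound is also optimal up to a constant factor.

## 1 Introduction

On a single machine, the sum of completion times is minimized by running the jobs from shortest to longest. A *non-clairvoyant* algorithm cannot do this, because it learns the size of a job only by completing it. Round-robin is then within a factor $2$ of the optimum, and no algorithm guarantees a smaller constant (Motwani et al., 1994).

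Predictions make it possible to do better, and scheduling was among the first applications of learning-augmented algorithms (Purohit et al., 2018). Most of this literature supplies the algorithm with one prediction. A learning pipeline, however, usually produces a class of candidate predictors, and the best one depends on the instance. Competing with it is an agnostic learning problem, which has to be solved while the jobs are running.

Two works address this problem when each predictor proposes an order of the jobs. Write $C^*$ for the cost of the best proposed order and $\mathsf{OPT}$ for the optimal cost. Dinitz et al. (2022) obtain a cost of $(1+\varepsilon)\mathsf{OPT}+\mathrm{poly}(1/\varepsilon)\,(C^*-\mathsf{OPT})$, assuming that no small set of jobs accounts for much of the optimum. Eliáš et al. (2024) assume that the sizes are at most $1$ and obtain $C^*+\tilde O(n^{5/3})$. Both evaluate the candidates on randomly sampled jobs and then follow the apparent winner. Their results leave two questions open: what is the optimal regret, and can the cost $C^*$ be approached when the sizes are unbounded?

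Standard guarantees for learning with expert advice do not answer these questions. There is only one instance, and each job can be run only once. A long job that is run early delays all the others, and switching to a better order later does not undo that delay.

### 1.1 Contributions

We first show that every algorithm, even a preemptive and randomized one, has regret $\Omega\big(n^{3/2}\sqrt{\min(\log\ell,n)}\big)$ against some class of at most $\ell$ orders, with sizes in $\{1/2,1\}$.

For sizes at most $1$, we give a non-preemptive algorithm with regret at most $\sqrt{2n^3\ln \ell}$. This determines the minimax regret for all $n$ and $\ell$, up to a constant factor. The algorithm has no sampling phase and never commits to one order. It keeps weights on the orders, and draws each job from the stationary distribution of a Markov chain defined by those weights.

Our main result concerns arbitrary positive sizes, with total $X$. We give a preemptive algorithm, whose only input is the class of orders, with expected cost at most
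$$
C^*+O\Big(\min\big(\sqrt{XC^*\ln\ell},\;C^*\big)\Big).
$$
The lower bound shows that this is optimal. In particular, the cost is $(1+o(1))C^*$ whenever $X\ln \ell=o(C^*)$. With another value of its one parameter, the algorithm has expected cost $(1+O(\varepsilon))C^*$, plus at most twice the optimal cost of the $O(\varepsilon^{-3}\ln\ell)$ largest jobs. The coefficient of the prediction error $C^*-\mathsf{OPT}$ thus drops from $\mathrm{poly}(1/\varepsilon)$ to $1+O(\varepsilon)$.

All our guarantees hold in expectation, for an instance fixed in advance.

### 1.2 Related work

With a single prediction, the tradeoff between consistency and robustness was studied by Purohit et al. (2018) and Wei and Zhang (2020), and recently by Benomar and Perchet (2026) and Li et al. (2026). Im et al. (2021) use random sampling to test a prediction during the execution. Lindermayr and Megow (2022) introduced predicted orders, with the excess cost of an order as its error. Multiple predictions have also been considered for ski rental (Gollapudi and Panigrahi, 2019), covering (Anand et al., 2022) and metrical task systems (Antoniadis et al., 2023).

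The exponent $3/2$ appears in Merlis et al. (2023), where the jobs have known types and the sizes within a type are independent exponential variables with a common unknown mean. We make no distributional assumption. Another line of work learns orders over many successive instances (Helmbold and Warmuth, 2009; Benadè et al., 2026), whereas we learn within one.

Our proofs use several existing ideas. The accounting by pairs of jobs is due to Motwani et al. (1994). Our Markov chain is a weighted version of the rank aggregation chain MC3 of Dwork et al. (2001). Playing a stationary distribution to cancel a weighted regret is the standard approach to internal regret (Stoltz and Lugosi, 2005; Blum and Mansour, 2007). We use importance-weighted exponential weights (Auer et al., 2002), the linear update Prod (Cesa-Bianchi et al., 2007), and a quadratic correction that creates a negative regret term, as in Chen et al. (2021). Randomizing the moment of preemption, so that expected delays vary continuously with the sizes, is a device used by Benomar and Perchet (2024). Like Im et al. (2021), we finish the last few jobs with round-robin.

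### 1.3 Problem and notations

There are $n\ge2$ jobs, all available at time $0$, with unknown sizes $x_1,\dots,x_n>0$ and total size $X$. An algorithm may interrupt and resume jobs, or share the machine between them. It observes only their completions. We write $\mathsf A(x)$ for the sum of the completion times under algorithm $\mathsf A$.

Let $P_{ij}$ be the total processing received by jobs $i$ and $j$ when the first of the two is completed. Then
$$
\mathsf A(x)\ge X+\sum_{i<j}P_{ij}, \tag{1}
$$
with equality if the machine is never idle. Let $Q_M$ be the sum of $\min(x_i,x_j)$ over all pairs among the $\min(M,n)$ largest jobs. The optimal cost is $\mathsf{OPT}=X+Q_n$, and round-robin costs $X+2Q_n$. Note that $Q_M\le (M-1)X/2$.

The algorithm is given a set $\Pi$ of at most $\ell$ total orders on $[n]$, where $\ell\ge2$. We write $i\prec_\pi j$ if $i$ precedes $j$ in $\pi$. Running the jobs to completion in the order $\pi$ costs
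$$
C_\pi=X+\sum_{i\prec_\pi j}x_i .
$$
We set $C^*=\min_{\pi\in\Pi}C_\pi$, and define the *regret* as $\mathsf{Reg}=\mathbb E[\mathsf A(x)]-C^*$.

At any moment of an execution, we denote by

- $R$ the set of unfinished jobs, and $m=|R|$,
- $r_j$ the remaining size of job $j\in R$,
- $b_j^\pi$ the number of jobs of $R$ that precede $j$ in $\pi$,
- $\Phi_\pi=\sum_{j\in R}(m-b^\pi_j)\,r_j$ the cost of finishing the remaining work in the order $\pi$.

The *cost* of a time interval is the integral of $m$ over it. Its *regret against $\pi$* is its cost plus the change in $\Phi_\pi$. Since $\Phi_\pi$ decreases from $C_\pi$ to $0$, the regret of an interval is at most its cost, and the regrets of consecutive intervals add up to $\mathsf A(x)-C_\pi$.

Suppose that job $j$ runs alone for $T$ units of time. This costs $mT$ and reduces $\Phi_\pi$ by $(m-b_j^\pi)T$. If $j$ is completed, the coefficient of each of its predecessors in $\Phi_\pi$ also drops by one. The regret of this interval is therefore
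$$
b^\pi_j\,T-\mathbb 1_{\{j\text{ is completed}\}}\sum_{i\in R:\ i\prec_\pi j}r_i . \tag{2}
$$

## 2 Lower Bounds

The following bound holds for all algorithms, including preemptive and randomized ones.

**Theorem 2.1.** *Let $d=\min(\lfloor\log_2\ell\rfloor,\lfloor n/2\rfloor)$. There is a set $\Pi$ of $2^d\le \ell$ orders such that, for every algorithm, some $x\in\{1/2,1\}^n$ satisfies*
$$
\mathsf{Reg}\ge \frac{n^{3/2}\sqrt d}{64}.
$$

To prove it, we draw the sizes independently and uniformly. We show that the expected mutual delay of two jobs is then at least their mean size, so no algorithm does better on average than a fixed order. The class $\Pi$ offers $d$ independent exchanges between distant blocks of jobs, and its best member gains from the random fluctuation of each exchange.

These instances have $X=\Theta(n)$ and $C^*=\Theta(n^2)$. The bound can therefore be written as $\Omega\big(\min(\sqrt{XC^*\ln\ell},C^*)\big)$. Varying $n$ and rescaling the sizes gives every order of magnitude of $X$ and of $C^*/X$.

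**Remark 2.2.** Randomization is necessary. Against one order and its reverse, every deterministic algorithm has regret at least $\lfloor n^2/4\rfloor/4$ on some instance (Appendix A.2).

## 3 Bounded Job Sizes

In this section, the sizes are at most $1$, and every job that is started is run to completion.

Suppose that we hold positive weights $w=(w_\pi)_{\pi\in\Pi}$ summing to $1$, and draw the next job from a distribution $p$ on $R$. Let
$$
q_j^\pi=\sum_{k\in R:\ j\prec_\pi k}p_k
$$
be the probability that the chosen job overtakes $j$ in $\pi$. By (2), the expected regret of this step against $\pi$ is
$$
\sum_{j\in R}x_j\,(p_jb_j^\pi-q_j^\pi). \tag{3}
$$
We choose $p$ so that the $w$-average of (3) is zero for every $x$. Accordingly, we call $p$ *balanced* if
$$
p_j\sum_{\pi}w_\pi b_j^\pi=\sum_\pi w_\pi q_j^\pi\qquad\text{for all }j\in R. \tag{4}
$$

**Lemma 3.1.** *Consider the Markov chain on $R$ which, from $j$, draws $\pi\sim w$ and a uniform job $i\in R$, moves to $i$ if $i\prec_\pi j$, and stays at $j$ otherwise. Every stationary distribution of this chain is balanced.*

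A balanced distribution can thus be computed with $O(\ell n^2+n^3)$ arithmetic operations. For each $j$ with $p_j>0$, define
$$
g_j^\pi=b_j^\pi-\frac{q_j^\pi}{p_j},\qquad\text{so that}\qquad\sum_\pi w_\pi g_j^\pi=0. \tag{5}
$$
In both of our algorithms, $b,q,g$ denote the values at the start of the current step.

> **Algorithm 1: $\mathsf{Balance}$**
>
> **Input:** orders $\Pi$, learning rate $\eta$.
>
> 1. Let $w$ be uniform on $\Pi$.
> 2. While $R\neq\emptyset$:
>    - Compute a balanced distribution $p$.
>    - Draw $J\sim p$ and run job $J$ until completion.
>    - Multiply each $w_\pi$ by $\exp(\eta\,x_Jg_J^\pi)$, and normalize $w$.

The quantity $x_Jg_J^\pi$ is an unbiased estimate of (3). It can be very large in absolute value, since $p_J$ can be very small. However, (4) also controls its variance. A job has a small probability only if it is rarely overtaken in the orders of large weight. As a result, the average second moment of the estimates is $O(m^2)$, and no forced exploration is needed.

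**Theorem 3.2.** *For all $x\in[0,1]^n$, $\mathsf{Balance}$ with $\eta=\sqrt{2\ln\ell/n^3}$ satisfies*
$$
\mathsf{Reg}\le\sqrt{2n^3\ln\ell}.
$$

The cost of $\mathsf{Balance}$ never exceeds $n^2$, so Theorems 2.1 and 3.2 give the following.

**Corollary 3.3.** *For sizes at most $1$, the minimax regret against the worst class of at most $\ell$ orders is $\Theta\big(n^{3/2}\sqrt{\min(\log\ell,n)}\big)$.*

**Infinite classes and ranking.** Only the orders induced on the given jobs matter. For example, linear scores of $k$ job features induce $n^{O(k)}$ orders, which gives regret $O(n^{3/2}\sqrt{k\log n})$.

Theorem 3.2 also applies to ranking items with binary labels, when each label is revealed only after its item has been placed. For $x\in\{0,1\}^n$, the cost of an order is its number of misordered pairs plus a term independent of the order. The expected fraction of misordered pairs is then within $O(\sqrt{\log\ell/n})$ of that of the best ranking in the class.

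## 4 Arbitrary Job Sizes

Without a bound on the sizes, preemption is necessary. Let one uniformly random job have size $1$ and the others size $n^{-2}$, and let $\Pi$ contain an order ending with each job. Then $C^*\le2$, while every non-preemptive algorithm has expected cost at least $(n+1)/2$.

We therefore give each job $j$ a time limit $u_j$. To *probe* $j$ means to draw $\tau$ uniformly in $[0,u_j]$ and run $j$ for $\min(r_j,\tau)$ units of time. The probe *fails* if $j$ is not completed. The limits are proportional to a scale $\lambda$, which the algorithm increases when failures come in pairs. Set
$$
H=\lceil\ln\ell\rceil,\qquad \varphi(v)=\frac{3v+v^2}{48}.
$$

> **Algorithm 2: $\mathsf{Probe}$**
>
> **Input:** orders $\Pi$, integer $M\ge H$.
>
> 1. If $n>M$, draw a uniform pair of distinct jobs and run round-robin on them until one is completed. Let $\lambda$ be its size. Let $w$ be uniform on $\Pi$, and $N=0$.
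> 2. While $m>M$, perform the following *step*.
>    - (a) Compute a balanced distribution $p$. Set $s_j=\dfrac{p_j}{1+mp_j}$ and $u_j=\lambda s_j$ for $j\in R$.
>    - (b) Draw $J\sim p$ and probe it. Let $T$ be the time spent.
>    - (c) Multiply each $w_\pi$ by $1+s_J\,g_J^\pi\,\varphi(T/u_J)$.
>    - (d) If the probe failed, draw a second job, equal to $j$ with probability $s_j$, and probe it. With the remaining probability, no job is drawn. If a second probe is made and fails, record a *strike*: $N\gets N+1$.
>    - (e) If $N=H$, double $\lambda$, reset $w$ to uniform, and set $N=0$.
> 3. Run round-robin on the unfinished jobs.

We have $s_j\le\min(p_j,1/m)$, so line (d) is well defined and $|s_Jg_J^\pi|\le1$. Since $0\le\varphi\le1/12$ on $[0,1]$, the weights stay positive. By (5), they still sum to $1$ after line (c).

### 4.1 Regret of One Step

Condition on the execution up to the start of a step, and define
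$$
z_j=\min(r_j,u_j),\qquad Z=\sum_{j\in R}z_j,\qquad Y=m\sum_{j\in R}p_jz_j,\qquad \mu=\lambda\Pr(\text{strike}).
$$
Let $\Delta_\pi$ be the change of $\ln w_\pi$ in line (c).

**Lemma 4.1.** *The first probe fails with probability $f=(Z+Y)/\lambda$, and its expected cost is at least $Y/2$. Moreover $\mu\le fZ$, and the expected regret of the step against any $\pi\in\Pi$ is at most*
$$
16\lambda\,\mathbb E[\Delta_\pi]+2\mu-\frac1{14\lambda}\sum_{j\in R}b_j^\pi z_j^2 .
$$

The usual variance term is absent from this bound. Interrupting a job at a uniform time saves an amount of processing that is quadratic in $z_j$. Part of this saving pays for the second-order term of the update, and part remains as the last term of the lemma.

The price of interrupting jobs is the term $2\mu$. It is proportional to the probability of a strike, which is an observable event. This is what allows the algorithm to tune $\lambda$.

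### 4.2 Adapting to the Scale

We split the execution at a threshold $\Lambda$, which is used only in the analysis. While $\lambda\le\Lambda$, the regret is $O(H\Lambda)$, because each value of $\lambda$ allows only $H$ strikes. Once $\lambda>\Lambda$, we distinguish two kinds of jobs. Those near the end of the best order are paid for by the negative term of Lemma 4.1. Each of the others delays a constant fraction of the remaining jobs in that order, so it can be charged to $C^*$.

**Lemma 4.2.** *Assume that $n>M$. Let $\Lambda>0$ and $0<\theta\le1/408$ satisfy*
$$
\sum_{j=1}^n\min\Big(\frac{x_j}{\Lambda},\frac1M\Big)\le\theta. \tag{6}
$$
*Then $\mathsf{Probe}$ satisfies*
$$
\mathsf{Reg}\le 2Q_M+\frac{72\,Q_n}{n-1}+136\,H\Lambda+3\cdot10^5\,\theta\,C^*.
$$

We have not optimized the constants. Two choices of $(\Lambda,\theta)$ give our main result.

**Theorem 4.3.** *There is an absolute constant $c$ such that, for every $\Pi$ and every $x\in(0,\infty)^n$, the following hold.*

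1. *With $M=H$, $\mathsf{Probe}$ satisfies*
$$
\mathsf{Reg}\le c\,\min\big(\sqrt{XC^*\ln\ell},\ C^*\big).
$$
2. *For $\varepsilon\in(0,1]$ and $M=\lceil H/\varepsilon^3\rceil$, it satisfies*
$$
\mathbb E[\mathsf{Probe}(x)]\le(1+c\varepsilon)\,C^*+2Q_M .
$$

The first bound matches Theorem 2.1. For sizes at most $1$, it recovers the rate of Theorem 3.2, since $X\le n$ and $C^*\le n^2$. The second gives a ratio of $1+O(\varepsilon)$ to the best predicted order as soon as $Q_M\le\varepsilon\,\mathsf{OPT}$, however inaccurate that order is. The expected number of steps is polynomial in $n$, $\log\ell$ and $\log(X/\min_jx_j)$, as shown in Lemma C.2.

**Robustness.** If all the predicted orders may be poor, the usual time-sharing construction applies (Purohit et al., 2018; Lindermayr and Megow, 2022). Run $\mathsf{Probe}$ and round-robin at rates $\gamma$ and $1-\gamma$, each on its own simulated copy of the jobs. A copy cannot finish before the real job, so its size is known in time for the simulation. The expected cost is at most $\min\big(\mathbb E[\mathsf{Probe}(x)]/\gamma,\ 2\,\mathsf{OPT}/(1-\gamma)\big)$.

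## 5 Conclusion and Future Work

We have determined, up to constant factors, the regret of non-clairvoyant scheduling against a finite class of predicted orders. For bounded sizes, its dependence on the number of jobs is $n^{3/2}$. For arbitrary sizes, randomized preemption gives the optimal bound in terms of the total work and the cost of the best order, without knowledge of either.

### 5.1 Open Questions

**Preemptive hypotheses.** A predicted distribution of sizes leads to a preemptive index policy. Can one compete with a class of such policies at the same rate? Our analysis relies on the comparator being a fixed order.

**Large classes.** Our algorithms store one weight per order. It would be useful to obtain the same regret with access to $\Pi$ only through an optimization oracle.

**Other objectives.** For bounded sizes, can one algorithm ensure, for all $k$ simultaneously, that its expected $k$-th completion time is within $\tilde O(\sqrt{n\log\ell})$ of the smallest $k$-th completion time in the class?

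## A Lower bounds

### A.1 Preliminary result

**Lemma A.1.** *If $x$ is uniform on $\{1/2,1\}^n$, then $\mathbb E[\mathsf A(x)]\ge\mathbb E[C_\pi]$ for every algorithm $\mathsf A$ and every fixed order $\pi$.*

*Proof.* We may assume that $\mathsf A$ completes all jobs. Fix its random choices, a pair of jobs, and the sizes of all the other jobs. Call *leader* the job of the pair that first receives $1/2$ unit of processing, with ties broken by index. Neither job is completed before that moment. The identity of the leader is therefore the same for the four possible values of the two sizes.

Let $i$ be the leader and $j$ the other job. If $i$ is completed no later than $j$, then $P_{ij}\ge x_i$. Otherwise $P_{ij}\ge x_j+1/2\ge1\ge x_i$. In both cases,
$$
P_{ij}\ge x_i\qquad\text{for the leader }i. \tag{7}
$$
Hence $\mathbb E[P_{ij}]\ge3/4$, and (1) gives $\mathbb E[\mathsf A(x)]\ge\frac34\big(n+\binom n2\big)=\mathbb E[C_\pi]$. ∎

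### A.2 Proof of Theorem 2.1

Let $h=\lfloor n/(2d)\rfloor\ge1$, so that $n/4\le dh\le n/2$. For $k\in[d]$, let $B_k=\{(k-1)h+1,\dots,kh\}$. For each $K\subseteq[d]$, start from the identity order and exchange jobs $j$ and $j+dh$ for all $j\in\bigcup_{k\in K}B_k$. Let $\Pi$ consist of these $2^d$ orders.

The job in position $t$ has coefficient $n+1-t$ in the cost. Exchanging $j$ and $j+dh$ thus lowers the cost by $dh\,(x_j-x_{j+dh})$, and
$$
C^*=C_{\mathrm{id}}-dh\sum_{k=1}^d\max(V_k,0),\qquad V_k=\sum_{j\in B_k}(x_j-x_{j+dh}).
$$
Take $x$ uniform on $\{1/2,1\}^n$. Then $4V_k$ is a sum of $2h$ independent uniform signs. A sum of $t$ such signs has expected absolute value at least $\sqrt{t/2}$ (Szarek, 1976). By symmetry, $\mathbb E[\max(V_k,0)]\ge\sqrt h/8$. Lemma A.1 now gives
$$
\mathbb E[\mathsf A(x)-C^*]\ge\frac{d^2h^{3/2}}8=\frac{\sqrt d\,(dh)^{3/2}}8\ge\frac{\sqrt d\,n^{3/2}}{64}.
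$$
Some $x$ has regret at least this average. ∎

*Proof of Remark 2.2.* Run the deterministic algorithm. Give size $1$ to the first $\lceil n/2\rceil$ jobs that receive $1/2$ unit of processing, with ties broken by index, and size $1/2$ to the others. The average cost of an order and its reverse charges $(x_i+x_j)/2$ to each pair. By (7), the algorithm pays at least this on every pair. It pays at least $1/4$ more on each of the $\lfloor n^2/4\rfloor$ pairs with different sizes. ∎

## B Bounded job sizes

### B.1 Proof of Lemma 3.1

Let $W_{ij}=\sum_\pi w_\pi\mathbb 1_{\{i\prec_\pi j\}}$. The chain moves from $j$ to $i\ne j$ with probability $W_{ij}/m$. Under a stationary distribution $p$, the flows out of and into $j$ are equal:
$$
p_j\sum_{i\in R\setminus\{j\}}W_{ij}=\sum_{k\in R\setminus\{j\}}p_kW_{jk}.
$$
The left side is $p_j\sum_\pi w_\pi b_j^\pi$, and the right side is $\sum_\pi w_\pi q_j^\pi$. ∎

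We write $S=\{j\in R:p_j>0\}$. Since all weights are positive, (4) implies that $q_j^\pi=0$ for all $j\in R\setminus S$ and $\pi\in\Pi$.

### B.2 Proof of Theorem 3.2

If $2\ln\ell>n$, the claimed bound exceeds $n^2$ and there is nothing to prove. We therefore assume that $\eta\le1/n$.

Condition on the start of a step. The terms of (3) with $j\notin S$ vanish, so the expected regret of the step against $\pi$ is $\mathbb E[x_Jg_J^\pi]$.

We have $\eta x_Jg_J^\sigma\le\eta n\le1$ for all $\sigma\in\Pi$. Using $e^t\le1+t+t^2$ for $t\le1$, then (5) and $x_J\le 1$, we obtain
$$
\ln\sum_\sigma w_\sigma e^{\eta x_Jg_J^\sigma}\le\eta^2\sum_\sigma w_\sigma(g_J^\sigma)^2 .
$$
The normalized weights $w'$ after the step therefore satisfy
$$
x_Jg_J^\pi\le\frac{\ln w'_\pi-\ln w_\pi}{\eta}+\eta\sum_\sigma w_\sigma(g_J^\sigma)^2. \tag{8}
$$

Since $0\le b_j^\sigma\le m-1$ and $0\le q_j^\sigma\le1$, we have $(g_j^\sigma)^2\le(m-1)^2+q_j^\sigma/p_j^2$. Using (4), and then $\sum_{j\in R}b_j^\sigma=\binom m2$, gives
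$$
\begin{aligned}
\mathbb E\Big[\sum_\sigma w_\sigma(g_J^\sigma)^2\Big]
&\le(m-1)^2+\sum_{j\in S}\frac{\sum_\sigma w_\sigma q_j^\sigma}{p_j}\\
&=(m-1)^2+\sum_{j\in S}\sum_\sigma w_\sigma b_j^\sigma\\
&\le\tfrac32\,m(m-1).
\end{aligned}
$$

We sum (8) over the steps $m=n,\dots,1$. The weight $w_\pi$ starts at $1/|\Pi|$ and never exceeds $1$, and $\sum_{m\le n}m(m-1)\le n^3/3$. Hence
$$
\mathbb E[\mathsf{Balance}(x)]-C_\pi\le\frac{\ln\ell}{\eta}+\frac{\eta n^3}2=\sqrt{2n^3\ln\ell}.
$$
This holds for every $\pi\in\Pi$. ∎

## C Arbitrary job sizes

### C.1 Preliminary results

**Lemma C.1.** *Let $\alpha,\beta,y\in[0,1]$, and let $v=\min(y,U)$ with $U$ uniform on $[0,1]$. Then*
$$
16\,\mathbb E\big[\ln\big(1+(\alpha-\beta)\varphi(v)\big)\big]\ge\alpha\Big(\mathbb E[v]+\frac{y^2}{14}\Big)-\beta y .
$$

*Proof.* We have $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$, and $(\alpha-\beta)^2\le\alpha+\beta$. Writing $\varphi$ for $\varphi(v)$, it follows that
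$$
\ln\big(1+(\alpha-\beta)\varphi\big)\ge\alpha(\varphi-\varphi^2)-\beta(\varphi+\varphi^2).
$$
Now $16\varphi=v+v^2/3$, and $\varphi\le v/12$ gives $16\varphi^2\le v^2/9$. Thus
$$
16(\varphi-\varphi^2)\ge v+\tfrac29v^2,\qquad16(\varphi+\varphi^2)\le v+\tfrac49v^2 .
$$
Finally, $\mathbb E[v]=y-y^2/2$ and $\mathbb E[v^2]=y^2-2y^3/3\in[y^2/3,\,y^2]$. The first expression therefore has expectation at least $\mathbb E[v]+2y^2/27\ge\mathbb E[v]+y^2/14$. The second has expectation at most $y$. ∎

**Lemma C.2.** *The expected number of steps of $\mathsf{Probe}$ is $O\big(n^3+n^2H\log(nX/\min_jx_j)\big)$.*

*Proof.* In a given step, let $j$ maximize $p_j$. Then $p_j\ge1/m$ and $s_j\ge1/(2m)$.

If $r_j\le u_j/2$, the step completes $j$ with probability at least $1/(2m)$. Otherwise, a strike occurs whenever both probes are made on $j$ with $\tau\le u_j/4$, which has probability at least $1/(32m^2)$. Every step thus produces a completion or a strike with probability at least $1/(32n^2)$.

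There are at most $n$ completions. Since $\lambda\ge\min_jx_j$ initially, there are $O(H\log(nX/\min_jx_j))$ strikes while $\lambda<2(n+1)X$. For larger $\lambda$, the first probe fails with probability at most $\sum_{j\in S}p_jr_j/u_j\le(n+1)X/\lambda\le1/2$, so at most $2n$ more steps are needed in expectation. ∎

### C.2 Proof of Lemma 4.1

We omit the superscript $\pi$. Note that $z_j=0$ for $j\notin S$.

**The first probe.** A probe of $j\in S$ fails with probability $y_j=z_j/u_j$. Its expected duration is $t_j=u_j(y_j-y_j^2/2)\ge z_j/2$. Since $p_j/u_j=(1+mp_j)/\lambda$, we obtain
$$
f=\sum_{j\in S}p_jy_j=\frac{Z+Y}\lambda,\qquad m\sum_{j\in S}p_jt_j\ge\frac Y2 .
$$
By (2) and $r_i\ge z_i$, the expected regret of the first probe is at most
$$
\sum_{j\in S}p_j\Big(b_jt_j-(1-y_j)\sum_{i\prec j}z_i\Big)
=\sum_{j\in S}(p_jb_jt_j-q_jz_j)+\sum_{j\in S}p_jy_j\sum_{i\prec j}z_i , \tag{9}
$$
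where the inner sums range over $i\in R$.

**The second probe.** Let $F$ be the event that the first probe fails. On $F$, let $r'$ be the remaining sizes after that probe, and set $z_i'=\min(r_i',u_i)$ and $Z'=\sum_iz_i'$. Only job $J$ has been processed, so $Z-z_J\le Z'\le Z$.

Given the outcome of a failed first probe, a strike has probability $\sum_{i\in S}s_iz_i'/u_i=Z'/\lambda$. Therefore
$$
\mu=\mathbb E[\mathbb 1_FZ'],\qquad\text{and hence}\qquad\sum_{j\in S}p_jy_j(Z-z_j)\le\mu\le fZ .
$$
In particular, the last sum in (9) is at most $\mu$.

Given the same outcome, the expected cost of the second probe is at most $m\sum_is_iz_i'\le Z'$. Its contribution to the expected regret of the step is thus also at most $\mu$. Altogether, the expected regret of the step is at most
$$
\sum_{j\in S}(p_jb_jt_j-q_jz_j)+2\mu. \tag{10}
$$

**The update.** Given $J=j$, apply Lemma C.1 with $\alpha=s_jb_j$, $\beta=s_jq_j/p_j$, $y=y_j$ and $v=T/u_j$. Here $\alpha,\beta\in[0,1]$ and $\alpha-\beta=s_jg_j$. Multiplying by $\lambda$ and using $\lambda s_j=u_j$ gives
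$$
16\lambda\,\mathbb E[\Delta_\pi\mid J=j]\ge b_jt_j+\frac{b_jz_j^2}{14u_j}-\frac{q_jz_j}{p_j}.
$$
We average over $j$ and use $p_j/u_j\ge1/\lambda$ to obtain
$$
16\lambda\,\mathbb E[\Delta_\pi]\ge\sum_{j\in S}(p_jb_jt_j-q_jz_j)+\frac1{14\lambda}\sum_{j\in R}b_jz_j^2 .
$$
Substituting into (10) proves the lemma. ∎

### C.3 Proof of Lemma 4.2

Fix $\pi\in\Pi$ with $C_\pi=C^*$. Sums indexed by $t$ range over the steps, and $\lambda_t$ is the scale at the start of step $t$.

We will sum conditional expectations over a random number of steps. This is valid because that number has finite expectation (Lemma C.2), and the conditional expected absolute value of each summand is bounded in terms of $n$ and $X$. Indeed, the regret of a step is at most $2nX$ in absolute value, $\mu\le X$, and $\lambda^{-1}\sum_jb_jz_j^2\le X$. Moreover, $\lambda|\Delta_\pi|\le|g_J|T$, whose conditional expectation is at most $(n+1)X$.

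**The first and last phases.** Let $\lambda_0$ be the initial scale. It is the minimum size in a uniform pair, so $\mathbb E[\lambda_0]=2Q_n/(n(n-1))$. Line 1 costs $2n\lambda_0$, which bounds its regret.

In line 3, at most $M$ jobs remain. Round-robin exceeds their optimal cost by the sum of $\min(r_i,r_j)$ over their pairs. Since $\Phi_\pi$ is at least that optimal cost, the regret of this phase is at most $Q_M$.

**Summing the updates.** Call *epoch* a maximal sequence of steps with the same scale. Within an epoch, the increments $\Delta_\pi$ sum to at most $\ln\ell\le H$. Every epoch after the first is preceded by $H$ strikes at half its scale. Hence
$$
\sum_t\lambda_t\Delta_{\pi,t}\le H\sum_{\text{epochs}}\lambda\le H\lambda_0+2\sum_t\lambda_t\mathbb 1_{\{\text{strike at step }t\}} .
$$
The last sum has expectation $\mathbb E[\sum_t\mu_t]$. For each step, define
$$
e=34\mu-\frac1{14\lambda}\sum_{j\in R}b_jz_j^2 .
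$$
Since $H\le M<n$, Lemma 4.1 gives
$$
\mathsf{Reg}\le Q_M+(2n+16H)\,\mathbb E[\lambda_0]+\mathbb E\Big[\sum_te_t\Big]
\le Q_M+\frac{36\,Q_n}{n-1}+\mathbb E\Big[\sum_te_t\Big]. \tag{11}
$$

**Steps with $\lambda\le\Lambda$.** The distinct scales that are at most $\Lambda$ sum to at most $2\Lambda$, and each has at most $H$ strikes. Therefore
$$
\mathbb E\Big[\sum_{t:\lambda_t\le\Lambda}e_t\Big]\le34\,\mathbb E\Big[\sum_{t:\lambda_t\le\Lambda}\lambda_t\mathbb 1_{\{\text{strike at step }t\}}\Big]\le68H\Lambda. \tag{12}
$$

**Steps with $\lambda>\Lambda$.** We have $z_j\le\min(x_j,\lambda/M)$, so (6) implies $Z\le\theta\lambda$.

Let $L=\{j\in R:m-b_j\le m/1000\}$ be the set of jobs near the end of $\pi$, and let $V=\sum_{j\in R\setminus L}z_j$. Then $|L|\le m/1000$, and $b_j\ge999m/1000$ for $j\in L$. By the Cauchy–Schwarz inequality and $V\le\theta\lambda$,
$$
Z^2\le2\Big(\sum_{j\in L}z_j\Big)^2+2V^2\le\frac2{999}\sum_{j\in R}b_jz_j^2+2\theta\lambda V .
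$$
Lemma 4.1 gives $\mu\le Z(Z+Y)/\lambda\le Z^2/\lambda+\theta Y$. Since $68/999<1/14$, we deduce that
$$
e\le34\,\theta\,(Y+2V). \tag{13}
$$

It remains to bound $V$. Let $a_j$ be the number of jobs in $[n]$ that are equal to $j$ or follow it in $\pi$. Then $C^*=\sum_ja_jx_j$, and $m-b_j\le a_j$ at all times. Define
$$
G(k)=\sum_{j=1}^nx_j\mathbb 1_{\{k<1000\,a_j\}} .
$$
We have $V\le G(m)$ and $\sum_{k\ge1}G(k)\le1000\,C^*$. Furthermore,
$$
fV=\frac{(Z+Y)V}{\lambda}\le\theta V+\theta Y\le\frac{V+Y}2 .
$$
Writing $V=(1-f)V+fV$ then yields $V\le2(1-f)G(m)+Y$. Substituting into (13),
$$
e\le34\,\theta\,\big(3Y+4(1-f)G(m)\big).
$$

The expected cost of each first probe is at least $Y/2$, so $\mathbb E[\sum_tY_t]\le2\,\mathbb E[\mathsf{Probe}(x)]$. The first probe completes a job with probability $1-f$, and this happens at most once for each value of $m$. Thus $\mathbb E[\sum_t(1-f_t)G(m_t)]\le1000\,C^*$. It follows that
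$$
\mathbb E\Big[\sum_{t:\lambda_t>\Lambda}e_t\Big]\le204\,\theta\,\mathbb E[\mathsf{Probe}(x)]+136000\,\theta\,C^*. \tag{14}
$$

**Conclusion.** We combine (11), (12) and (14), and substitute $\mathbb E[\mathsf{Probe}(x)]=C^*+\mathsf{Reg}$, which is finite. This gives
$$
(1-204\,\theta)\,\mathsf{Reg}\le Q_M+\frac{36\,Q_n}{n-1}+68H\Lambda+136204\,\theta\,C^* .
$$
The right side is nonnegative and $1-204\,\theta\ge1/2$, which proves the lemma. ∎

### C.4 Proof of Theorem 4.3

If $n\le M$, the algorithm is round-robin and $\mathsf{Reg}\le Q_M$. This gives the second claim. It also gives the first, because $Q_H\le\min(HX,C^*)\le\sqrt{HXC^*}$ and $H\le2\ln\ell$. We now assume that $n>M$.

**Second claim.** Take $\theta=\varepsilon/408$ and $\Lambda=4C^*/(\theta^2M)$. Sort the sizes as $x_{(1)}\ge\dots\ge x_{(n)}$, so that $\sum_kk\,x_{(k)}=\mathsf{OPT}\le C^*$.

The jobs of rank $k\le\theta M/2$ contribute at most $\theta/2$ to the left side of (6). The others have total size at most $2C^*/(\theta M)=\theta\Lambda/2$, so they also contribute at most $\theta/2$. Hence (6) holds.

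Since $M\ge H/\varepsilon^3$, we have
$$
H\Lambda\le4\cdot408^2\,\varepsilon\,C^*,\qquad\frac{Q_n}{n-1}\le\frac{C^*}M\le\varepsilon\,C^* .
$$
Lemma 4.2 gives $\mathsf{Reg}\le2Q_M+O(\varepsilon C^*)$.

**First claim.** The second claim with $\varepsilon=1$ has $M=H$. Since $Q_H\le C^*$, it gives $\mathsf{Reg}=O(C^*)$. As $H\le2\ln\ell$, it remains to prove that $\mathsf{Reg}=O(\sqrt{HXC^*})$ when $HX<C^*$.

Take $\theta=\frac1{408}\sqrt{HX/C^*}$ and $\Lambda=X/\theta$. These satisfy (6), and
$$
H\Lambda=408\sqrt{HXC^*},\qquad\theta\,C^*=\frac{\sqrt{HXC^*}}{408}.
$$
Finally, $Q_H\le HX/2$ and $Q_n/(n-1)\le X/2$, and both are at most $\sqrt{HXC^*}$. Lemma 4.2 completes the proof. ∎
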